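# A Weyl Law and a Gevrey Threshold for Data Completion in Electrical Impedance Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Completion of Dirichlet-to-Neumann (DtN) data is possible only to the extent that the data are redundant. We quantify this redundancy in dimension $d\ge3$, for log-conductivities in a Gevrey ball of order $s>1$ with fixed interior support, and find a transition at $s_*=2-2/d$. Write $L=\log(1/\varepsilon)$. For $s<s_*$, the $\varepsilon$-entropy of the DtN data is asymptotic to an explicit constant times $L^{sd+1}$. The constant is proportional to the volume of the support and does not depend on its depth. The ratio of this entropy to that of the Gevrey ball itself tends to $2^{-sd}$ for $s<s_*$, and to zero for $s>s_*$. For a Gaussian prior of the same regularity the transition is all-or-nothing. Data of accuracy $\varepsilon$ remove all but a vanishing fraction of the uncertainty about the log-conductivity at accuracy $\sqrt\varepsilon$ when $s<s_*$, and only a vanishing fraction when $s>s_*$. On the unit ball, $O(L^{sd}\log L)$ random entries, known to a fixed power of $\varepsilon$, determine the DtN map to accuracy $\varepsilon$ with high probability. For $s<s_*$ this count is optimal up to the factor $\log L$.

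## 1 Introduction

Electrical impedance tomography (EIT) seeks a conductivity from its Dirichlet-to-Neumann (DtN) map [6]. Under finite smoothness assumptions the problem is only logarithmically stable [4, 12], and statistical rates are logarithmic as well [1]. When measurements are scarce, one may first complete the DtN matrix and then invert it. Bui-Thanh, Li and Zepeda-Núñez [5] complete it using off-diagonal low rank. Chen, Yang and Yi [7] use a conditional diffusion model and report good planar reconstructions from about one percent of the entries. Their analysis bounds the metric entropy of the data for polygonal inclusions and inserts it into the sampling theory of [11]. It leaves open how much information the data carry under an infinite-dimensional prior, how many entries are needed, and what the completed data determine.

Let $L=\log(1/\varepsilon)$, and suppose that the conductivity is known near the boundary. About $L^{d-1}$ boundary modes then resolve the DtN map to accuracy $\varepsilon$, so the full matrix has about $L^{2d-2}$ entries [2, 9, 12]. In the work closest to ours, Sarieddine and Jimenez [16] show that the map linearized at a constant has only about $L^d$ singular values above $\varepsilon$. For bounded conductivities they place the entropy of the nonlinear data between $cL^{d+1}$ and $CL^{2d-1}$. For identifiable analytic families with $k$ parameters, $2k+1$ exact random measurements give uniqueness [3], without a stability estimate.

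We study Gevrey classes of order $s>1$, which lie between analytic and smooth priors. Such a class has about $L^{sd}$ Fourier coefficients larger than $\varepsilon$. The linearized count therefore predicts that almost all of this information is lost on the way to the boundary. We show that in dimension $d\ge3$ the prediction is false for $s<s_*$ and true for $s>s_*$, where
$$s_*=2-\frac2d .$$
In three dimensions $s_*=4/3$. Our contributions are the following.

- **A Weyl law for DtN data.** For $s<s_*$ we determine the entropy of the data, including its leading constant. It is asymptotically $2^{-sd}$ times the entropy of the class, however deep the support lies. For $s\ge s_*$ it saturates at $L^{2d-1}$, up to a power of $\log L$ (Theorem 4.5).

- **An all-or-nothing transition.** Under a Gaussian Gevrey prior, we count the candidates needed to locate a typical log-conductivity within $\sqrt\varepsilon$. For $s<s_*$, data of accuracy $\varepsilon$ reduce the logarithm of this number to a vanishing fraction of its prior value. For $s>s_*$ they leave it asymptotically unchanged (Theorem 4.7).

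- **The number of entries needed for completion.** On the unit ball, with noise bounded by a fixed power of $\varepsilon$, $O(L^{sd}\log L)$ random entries suffice. For $s<s_*$ this is a vanishing fraction of the matrix and is optimal up to $\log L$. For $s\ge s_*$, no adaptive scheme at such precision saves more than a power of $\log L$ (Theorem 4.9).

The mechanism is multiple scattering, which is known in wave imaging to encode fine structure [18]. Our lower bounds follow [16] in combining Calderón's exponentials [6], quantitative Runge approximation [15] and a packing argument. The new ingredient is a background, inside the Gevrey ball, that makes almost all high frequencies visible simultaneously and with almost the largest possible sensitivity (Theorem 4.3). The term "all-or-nothing" is borrowed from sparse regression [13].

Section 2 sets up the problem, Section 3 describes the method, and Section 4 contains the analysis. Auxiliary lemmas and the proof of Theorem 4.3 are in the appendices.

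## 2 Problem Setup

Let $\Omega\subset\mathbb R^d$, $d\ge3$, be a bounded Lipschitz domain. Let $E\Subset\Omega$ be a nonempty open set with $|\partial E|=0$. We write the conductivity as $\gamma=e^\phi$. If $u^f$ solves $\nabla\cdot(e^\phi\nabla u)=0$ with trace $f$, the DtN map is
$$\langle\Lambda(\phi)f,g\rangle=\int_\Omega e^\phi\,\nabla u^f\cdot\nabla u^g,\qquad \Lambda(\phi)\in\mathcal Y:=\mathcal L\big(H^{1/2}(\partial\Omega),H^{-1/2}(\partial\Omega)\big).$$
Dot products are bilinear. By the Lax–Milgram theorem, $\Lambda$ is holomorphic on $\{\phi\in L^\infty(\Omega;\mathbb C):\|\operatorname{Im}\phi\|_\infty<\pi/2\}$, and
$$\langle D\Lambda(\phi)[h]f,g\rangle=\int_\Omega h\,e^\phi\,\nabla u^f\cdot\nabla u^g. \tag{1}$$

**Admissible conductivities.** Fix $s>1$ and $a>0$, and set
$$\omega(\xi)=a|\xi|^{1/s},\qquad \|F\|_\omega=(2\pi)^{-d}\int e^{\omega(\xi)}|\widehat F(\xi)|\,d\xi .$$
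Let $\mathcal G$ be the space of real $\phi$ supported in $\overline E$ with $\|\phi\|_{\mathcal G}:=\|\phi\|_\omega+\|\nabla\phi\|_\omega<\infty$. The admissible class $K=K_R$ is its closed ball of radius $R>0$.

We write $\mathcal N_\varepsilon(S)$ for the least number of closed $\varepsilon$-balls covering $S$. The norm is that of $L^\infty$ for functions and of $\mathcal Y$ for data. With $v_d$ the volume of the unit ball, the *Weyl term* is
$$W(\varepsilon)=\frac{|E|}{(2\pi)^d}\int\big(L-2\omega(\xi)\big)_+\,d\xi=\frac{v_d\,|E|}{(2\pi)^d\,(sd+1)\,(2a)^{sd}}\;L^{sd+1}. \tag{2}$$

**Gaussian prior.** Put $w(\xi)=(1+|\xi|)^{d+2}e^{\omega(\xi)}$. Let $\mathcal H$ be the Hilbert space of real $\phi$ supported in $\overline E$ with $\|\phi\|_{\mathcal H}=\|w\widehat\phi\|_{L^2}<\infty$. It embeds continuously in $\mathcal G$. The prior $\Pi$ is the law of $\sum_k g_k\psi_k$, where $(\psi_k)$ is an orthonormal basis of $\mathcal H$ and the $g_k$ are independent standard normal variables. We check in Section 4.4 that the series converges in $\mathcal G$.

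**Partial observations and data completion.** When $\Omega$ is the unit ball, $\Lambda(\phi)-\Lambda(0)$ has a real-analytic kernel $k_\phi(x,y)$. Boundary nodes $x_1,\dots,x_{N_{\mathcal B}}$ give the matrix $(k_\phi(x_i,x_j))$. We observe some of its entries with bounded errors and seek $\Lambda(\phi)$ to accuracy $\varepsilon$ in $\mathcal Y$.

## 3 Method

### 3.1 Completion by posterior sampling

Call $\phi'\in K$ *consistent* if it reproduces every observed entry within the noise bound. We complete the data by returning $\Lambda(\phi')$ for any consistent $\phi'$. For every prior on $K$ and every noise law respecting the bound, an exact posterior sample is almost surely consistent. Our guarantee therefore covers the conditional law that a diffusion model is trained to approximate.

### 3.2 Frequency mixing

The following informal count explains the results. It is not used in the proofs.

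A perturbation at a frequency $\tau$ with $|\tau|\gg L$ is invisible in a constant background. If the background oscillates at a nearby frequency $\xi$, the two produce a beat at the low frequency $\sigma=\tau-\xi$, which reaches the boundary. Both amplitudes are at most about $e^{-\omega(\tau)}$. The mode can thus contribute $(L-2\omega(\tau))_+$ to the entropy, as in (2).

Many pairs $(\tau,\xi)$ share the same beat. For $d\ge3$, however, Calderón's exponentials with product $e^{i\sigma\cdot x}$ form a $(d-2)$-dimensional family, and the response varies along this family in a way that depends on $\xi$. Using $b^d$ beats and nearly $b^{d-2}$ Taylor coefficients per beat, we can separate the frequencies $|\tau|\le\lambda$ once $b^{2d-2}$ slightly exceeds $\lambda^d$. The cost is a factor $e^{Cb}$. For $\lambda\asymp L^s$ this is $e^{o(L)}$ when $s<s_*$.

## 4 Error Analysis

Our main result is that $\log\mathcal N_\varepsilon(\Lambda(K))\sim W(\varepsilon)$ for $1<s<s_*$. Section 4.1 bounds the sensitivity of the data to each Fourier mode, and Section 4.2 shows that these bounds are nearly attained simultaneously. Section 4.3 deduces the entropy. Sections 4.4 and 4.5 treat the Gaussian prior and completion.

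**Notation.** Constants $c,C>0$ may depend on $d,\Omega,E,s,a,R$, on fixed cutoffs and on a small parameter $\eta$. They never depend on $\varepsilon$ or on the frequency bound $\lambda$. The constant implied in $O(\eta)$ depends only on $d$ and $s$. Estimates are for small $\varepsilon$ and large $\lambda$.

Fix $1<s'<\min(s,s_*)$. A *cutoff* is a function in $C_c^\infty(\Omega)$ of Gevrey order $s'$; see [14] for their basic properties. Since $\omega$ is subadditive, every cutoff $\theta$ satisfies the last of the inequalities
$$\|FG\|_\omega\le\|F\|_\omega\|G\|_\omega,\qquad \|e^{i\tau\cdot x}F\|_\omega\le e^{\omega(\tau)}\|F\|_\omega,\qquad |\widehat{\theta F}(\tau)|\le Ce^{-\omega(\tau)}\|F\|_\omega. \tag{3}$$
If $F$ is holomorphic and bounded by $1$ in a fixed complex neighborhood of $\operatorname{supp}\theta$, then
$$|\widehat{\theta F}(\xi)|\le Ce^{-c|\xi|^{1/s'}},\qquad\text{and hence}\qquad\|\theta F\|_\omega\le C. \tag{4}$$
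By interior estimates, (4) applies to harmonic functions, their derivatives and products of these.

### 4.1 Regularity of the DtN map

**Lemma 4.1 (Sensitivity to one mode).** *Let $\theta$ be a cutoff. For complex $\phi$ supported in $\overline E$ with $\|\phi\|_{\mathcal G}\le R$ and $\|\operatorname{Im}\phi\|_\infty\le1$,*
$$\|D\Lambda(\phi)[\theta e^{i\tau\cdot x}]\|_{\mathcal Y}\le Ce^{-\omega(\tau)}\qquad(\tau\in\mathbb R^d).$$

*Proof.* Let $\|f\|_{H^{1/2}}\le1$, and let $\chi$ be a cutoff equal to $1$ near $\overline E\cup\operatorname{supp}\theta$. The function $z=\chi u^f\in C_c^\infty$ solves $\Delta z=-\nabla\phi\cdot\nabla z+[\Delta,\chi]u^f$. The commutator is supported where $u^f$ is harmonic, so its $\omega$-norm is at most $C$ by (4). Splitting the Fourier integral at $|\xi|=2R$ gives
$$\|\nabla z\|_\omega\le C\|\nabla z\|_{L^2}+\frac1{2R}\|\Delta z\|_\omega\le C+\frac12\|\nabla z\|_\omega .$$
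To justify absorption, first use the subadditive weight $\min(\omega,T)$ and then let $T\to\infty$. Thus $\|\nabla(\chi u^f)\|_\omega\le C$. Multiplication by $e^\phi$ has norm at most $e^R$, so (1) and (3) finish the proof. ∎

The next lemma uses coefficient quantization in the manner of [10].

**Lemma 4.2 (Quantization).** *For every $\eta>0$, $K$ can be partitioned into at most $e^{(1+\eta)W(\varepsilon)}$ Borel cells, each of diameter at most $\sqrt\varepsilon$ and with $\Lambda$-image of diameter at most $\varepsilon$. Moreover, $\log\mathcal N_\varepsilon(K)\le(1+\eta)2^{sd}W(\varepsilon)$.*

*Proof.* Cover $\overline E$ by finitely many open cubes in $\Omega$ with a common side $\ell$ and total volume at most $(1+\eta)|E|$. Take real cutoffs $\varphi_j,\tilde\varphi_j$ in the $j$-th cube, with $\sum\varphi_j=1$ on $\overline E$ and $\tilde\varphi_j\varphi_j=\varphi_j$. Expanding $\varphi_j\phi$ in a Fourier series and using (3),
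$$\phi=\sum_j\sum_{\tau\in(2\pi/\ell)\mathbb Z^d}c_{j\tau}\,\tilde\varphi_je^{i\tau\cdot x},\qquad |c_{j\tau}|\le Ce^{-\omega(\tau)},\qquad c_{j,-\tau}=\overline{c_{j\tau}} .$$
There is one real parameter for each pair $(j,\tau)$.

Put $L'=(1+\eta)L$. For $2\omega(\tau)\le L'$, quantize these parameters with step $e^{\omega(\tau)-L'}$. The logarithm of the number of cells is at most
$$\sum_j\sum_{2\omega(\tau)\le L'}(L'-2\omega(\tau)+C)\le(1+O(\eta))W(\varepsilon).$$
Within a cell, $c_{j\tau}$ varies by at most $C\min(e^{\omega(\tau)-L'},e^{-\omega(\tau)})$. Summing shows that the cell has diameter at most $L^Ce^{-L'/2}\le\sqrt\varepsilon$. By Lemma 4.1 and the convexity of $K$, its image has diameter at most $C\sum_\tau\min(e^{-L'},e^{-2\omega(\tau)})\le\varepsilon$.

For the last claim, use the step $e^{-L'}$ for $\omega(\tau)\le L'$. This replaces $2a$ by $a$ in (2). Finally, rescale $\eta$. ∎

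### 4.2 Local coordinates and conditioning

Fix $\eta\in(0,1/4)$. Choose disjoint closed cubes $Q_1,\dots,Q_J\subset E$ with a common side $\ell$ and total volume at least $(1-\eta)|E|$. Choose slightly larger concentric closed cubes $Q_j'\subset E$ that are still disjoint.

Let $\theta_j=\ell^{-d}\mathbf 1_{Q_j}*\varrho$, where $\varrho$ is a mollifier of Gevrey order $s'$ with small support. Let $\chi_j$ be a real cutoff supported in the interior of $Q_j'$ and equal to $1$ near $\operatorname{supp}\theta_j$. For $\tau\in(2\pi/\ell)\mathbb Z^d$ we have $\int\theta_je^{i\tau\cdot x}=\delta_{\tau,0}$.

Let $\mathcal I$ be the set of pairs $i=(j,\tau)$ with $\tau$ in this lattice and $|\tau|\le\lambda$. Define
$$e_i=\theta_j\,(\cos\tau\cdot x+\sin\tau\cdot x),\qquad\omega_i=\omega(\tau),\qquad h_c=\sum_ic_i\,e^{-\omega_i}e_i .$$
The coefficient of $e_i$ is recovered by integrating against $\chi_j(\cos\tau\cdot x+\sin\tau\cdot x)$. Together with (3) and the submultiplicativity of $w$, this gives
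$$\|h_c\|_{\mathcal H}\le\lambda^C|c|_\infty,\qquad|c_i|\le Ce^{\omega_i}\|h_c\|_\infty,\qquad|c|_\infty\le C\|h_c\|_{\mathcal G}. \tag{5}$$
When $\lambda=(L/2a)^s$, counting lattice points gives $|\mathcal I|L\le2(sd+1)W(\varepsilon)$ and
$$\sum_{i\in\mathcal I'}(L-2\omega_i)\ge(1-O(\eta))W(\varepsilon)\quad\text{whenever }\mathcal I'\subset\mathcal I,\ |\mathcal I'|\ge(1-2\eta)|\mathcal I|. \tag{6}$$

The *normalized derivative* is
$$M_\phi:\mathbb C^{\mathcal I}\to\mathcal Y,\qquad M_\phi c=D\Lambda(\phi)\Big[\sum_ic_i\,e^{\omega_i}e_i\Big].$$
Its columns $M_{\phi,i}$ are bounded by Lemma 4.1. By Cauchy's estimate they are also Lipschitz in $\phi$ on each ball of $\mathcal G$, uniformly in $i$ and $\lambda$. Set
$$b=\Big\lceil\big(\lambda^d\log^{d-2}\lambda\big)^{1/(2d-2)}\Big\rceil=\lambda^{1/s_*+o(1)} . \tag{7}$$

**Theorem 4.3 (A background that resolves almost all modes).** *Let $s>1$. For all large $\lambda$ there are a real $\phi_1$ with $\|\phi_1\|_{\mathcal H}\le e^{-b}$, an integer $N\ge(1-\eta)|\mathcal I|$, indices $i_1,\dots,i_N$ and unit functionals $y_1,\dots,y_N\in\mathcal Y^*$ such that the matrix $\mathbf M(\phi)=\big(y_k(M_{\phi,i_l})\big)_{k,l}$ satisfies*
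$$|\det\mathbf M(\phi_1)|\ge e^{-CNb}.$$

The proof is in Appendix B.

Say that $\phi$ is *$\beta$-regular on $\mathcal I'$* if $|\mathcal I'|\ge(1-2\eta)|\mathcal I|$ and $\|M_\phi c\|_{\mathcal Y}\ge e^{-\beta}|c|_\infty$ for all $c\in\mathbb R^{\mathcal I'}$. By Lemma A.1, $\phi_1$ is $Cb$-regular on some $\mathcal I'$.

**Lemma 4.4 (Secant estimate).** *Let $\phi\in K_R$ be $\beta$-regular on $\mathcal I'$, with $\beta\ge b$. For $c,c'\in\mathbb R^{\mathcal I'}$ with $|c|_\infty,|c'|_\infty\le e^{-2\beta}$,*
$$\|\Lambda(\phi+h_c)-\Lambda(\phi+h_{c'})\|_{\mathcal Y}\ge\tfrac12e^{-\beta}\max_i e^{-2\omega_i}|c_i-c_i'| .$$

*Proof.* The difference equals $\overline M\big(e^{-2\omega_i}(c_i-c_i')\big)_i$, where $\overline M$ is the average of $M$ along the segment. By (5) and the Lipschitz bound, $\overline M-M_\phi$ has norm at most $\lambda^Ce^{-2\beta}\le\frac12e^{-\beta}$ from $\ell^\infty$ to $\mathcal Y$. ∎

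### 4.3 Metric entropy of the DtN data

**Theorem 4.5 (Weyl law and saturation).** *Let $d\ge3$, $s>1$ and $a,R>0$. As $\varepsilon\to0$:*

1. *$\log\mathcal N_\varepsilon(K)\sim2^{sd}\,W(\varepsilon)$.*
2. *If $s<s_*$, then $\log\mathcal N_\varepsilon(\Lambda(K))\sim W(\varepsilon)$.*
3. *If $s\ge s_*$, then $cL^{2d-1}(\log L)^{2-d}\le\log\mathcal N_\varepsilon(\Lambda(K))\le CL^{2d-1}$.*

*In particular,*
$$\frac{\log\mathcal N_\varepsilon(\Lambda(K))}{\log\mathcal N_\varepsilon(K)}\longrightarrow\begin{cases}2^{-sd},&1<s<s_*,\\0,&s>s_*.\end{cases}$$

*Proof.* Lemma 4.2 gives the upper bounds in parts 1 and 2. The upper bound in part 3 is [16, Theorem 3]. That theorem bounds by $CL^{2d-1}$ the entropy of the data of all conductivities that have fixed ellipticity bounds and equal $1$ outside $E$.

For the lower bound in part 1, take $\lambda=(L/a)^s$. By (5), $h_c\in K$ when $|c|_\infty\le\lambda^{-C}$, and a grid with steps $C\varepsilon e^{\omega_i}$ gives functions more than $2\varepsilon$ apart. The logarithm of their number is at least
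$$\sum_i(L-\omega_i-C\log\lambda)\ge(1-O(\eta))2^{sd}W(\varepsilon).$$

For the data, apply Lemma 4.4 at $\phi_1$ with $\beta=Cb$. The functions $\phi_1+h_c$ with $|c|_\infty\le e^{-2\beta}$ lie in $K$. A grid with steps $5\varepsilon e^{\beta+2\omega_i}$ gives data more than $2\varepsilon$ apart. Hence
$$\log\mathcal N_\varepsilon(\Lambda(K))\ge\sum_{i\in\mathcal I'}(L-2\omega_i-Cb). \tag{8}$$
If $s<s_*$, take $\lambda=(L/2a)^s$. Then $b=o(L)$ by (7), and (6) bounds the sum below by $(1-O(\eta))W(\varepsilon)$. Letting $\eta\to0$ proves parts 1 and 2.

If $s\ge s_*$, take $\lambda^d=c_1L^{2d-2}(\log L)^{2-d}$ with $c_1$ small. Then $Cb\le L/4$ and $\omega_i\le a\lambda^{1/s_*}=o(L)$. So (8) is at least $cL\lambda^d$. ∎

The leading term in part 2 does not involve $R$, $\Omega$ or the position of $E$.

### 4.4 The all-or-nothing transition

If $\chi$ is a cutoff equal to $1$ on $\overline E$ and $\psi\in\mathcal H$, then $\psi=\chi\psi$. The Cauchy–Schwarz inequality then gives $w(\xi)|\widehat\psi(\xi)|\le C\|\psi\|_{\mathcal H}$. Hence $\sum_k|\widehat\psi_k(\xi)|^2\le Cw(\xi)^{-2}$, and the series defining $\Pi$ converges in mean in $\mathcal G$. The component $\phi_V$ of $\phi\sim\Pi$ along any closed subspace $V\subset\mathcal H$ satisfies
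$$\mathbb E|\widehat{\phi_V}(\xi)|\le Cw(\xi)^{-1},\qquad\mathbb E\|\phi_V\|_{\mathcal G}\le C, \tag{9}$$
with $C$ independent of $V$.

We first show that typical backgrounds behave like $\phi_1$.

**Lemma 4.6 (Typical backgrounds are regular).** *Let $s<s_*$, $\lambda=(L/2a)^s$ and $\beta=b\log^4L$, so that $\beta=o(L)$. With $\Pi$-probability tending to $1$, $\phi$ is $\beta$-regular on some $\mathcal I'$.*

*Proof.* Expand the elements of $\mathcal H$ in Fourier series on a cube containing $\overline\Omega$. Let $V^\perp$ consist of those whose coefficients vanish for $\omega(\tau)\le3L$. Then $\dim V\le CL^{sd}$. By (9), $\|\phi_{V^\perp}\|_\infty\le e^{-2L}$ with probability $1-o(1)$.

Let $z$ be independent of $\phi$ and uniform on $[1-L^{-sd},1]$, and set
$$\tilde\phi=\phi_1+z\phi_V+\phi_{V^\perp}.$$
By Pinsker's inequality, the dilation changes the law by at most $CL^{-sd}\sqrt{\dim V}$ in total variation, and the shift changes it by at most $\|\phi_1\|_{\mathcal H}$. Both tend to zero, so it suffices to treat $\tilde\phi$.

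Fix $R\ge1$ and a value of $\phi_V$ with $\|\phi_V\|_{\mathcal G}\le R$. On the rectangle $-1<\operatorname{Re}z<2$, $|\operatorname{Im}z|<1/R$, the function
$$F(z)=(CN)^{-N}\det\mathbf M(\phi_1+z\phi_V)$$
is holomorphic, and it is bounded by $1$ by Lemma 4.1. Theorem 4.3 gives $|F(0)|\ge e^{-CNb}$. By Lemma A.2 and Markov's inequality, $|F(z)|\ge e^{-Nb\log^2L}$ with probability $1-o(1)$.

Lemma A.1 then gives a submatrix of size $(1-o(1))N$ whose inverse has entries at most $e^{b\log^3L}$. Since $D\Lambda$ is Lipschitz on bounded sets of real $L^\infty$ functions, adding $\phi_{V^\perp}$ changes the entries of $\mathbf M$ by at most $Ce^{L/2}e^{-2L}$. So $\tilde\phi$ is $\beta$-regular. By (9), the probability that $\|\phi_V\|_{\mathcal G}>R$ tends to zero as $R\to\infty$, uniformly in $\varepsilon$. ∎

Fix $p_0\in(0,1)$. Define the uncertainty before and after the measurement by
$$\mathcal U_0(\varepsilon)=\inf_O\,\log\mathcal N_{\sqrt\varepsilon}(O),\qquad \mathcal U(\varepsilon)=\inf_O\,\sup_{Y\in\mathcal Y}\,\log\mathcal N_{\sqrt\varepsilon}\big\{\phi\in O:\|\Lambda(\phi)-Y\|_{\mathcal Y}\le\varepsilon\big\},$$
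where $O$ ranges over Borel sets with $\Pi(O)\ge p_0$. Thus $e^{\mathcal U}$ candidates, chosen after seeing the noisy data, locate $\phi$ within $\sqrt\varepsilon$ with probability at least $p_0$.

**Theorem 4.7 (All or nothing).** *Let $d\ge3$, $s>1$ and $p_0\in(0,1)$. As $\varepsilon\to0$, we have $\mathcal U_0(\varepsilon)\sim\frac12W(\varepsilon)$ and*
$$\frac{\mathcal U(\varepsilon)}{\mathcal U_0(\varepsilon)}\longrightarrow\begin{cases}0,&1<s<s_*,\\1,&s>s_*.\end{cases}$$

*Proof.* Take $\lambda=(L/2a)^s$ and write $W=W(\varepsilon)$. For $\mathcal I'\subset\mathcal I$, decompose $\phi=\phi^\perp+h_c$ orthogonally in $\mathcal H$, with $c\in\mathbb R^{\mathcal I'}$ independent of $\phi^\perp$. The precision matrix of $c$ is the Gram matrix of the functions $e^{-\omega_i}e_i$. By (5) and Hadamard's inequality, the density of $c$ is at most $\lambda^{C|\mathcal I|}=e^{o(W)}$.

*Prior uncertainty.* Take $\mathcal I'=\mathcal I$. Given $\phi^\perp$, a ball of radius $\sqrt\varepsilon$ confines each $c_i$ to an interval of length $Ce^{\omega_i-L/2}$, by (5). By (6), and since $\eta$ is arbitrary,
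$$\text{every ball of radius }\sqrt\varepsilon\text{ has probability at most }e^{-(1/2-o(1))W}. \tag{10}$$
Conversely, $\Pi(K_R)\ge p_0$ for large $R$, and Theorem 4.5 gives $\log\mathcal N_{\sqrt\varepsilon}(K_R)\sim2^{sd}W(\sqrt\varepsilon)=W/2$. So $\mathcal U_0\sim W/2$.

*The case $s>s_*$.* Choose $R$ with $\Pi(K_R)\ge1-p_0/2$. Cover $\Lambda(K_R)$ by $e^{CL^{2d-1}}=e^{o(W)}$ balls of radius $\varepsilon$. For an optimal $O$, the set $O\cap K_R$ has probability at least $p_0/2$ and is covered by $e^{\mathcal U+o(W)}$ balls of radius $\sqrt\varepsilon$. So (10) gives $\mathcal U\ge(\frac12-o(1))W$. Also $\mathcal U\le\mathcal U_0$.

*The case $s<s_*$.* Choose $R$ with $\Pi(K_R)>p_0$. Let $O_1$ be the set of $\phi\in K_R$ that are $\beta$-regular on some $\mathcal I'$, with $\beta$ as in Lemma 4.6. We claim that, for every $Y$,
$$\Pi\big\{\phi\in O_1:\|\Lambda(\phi)-Y\|_{\mathcal Y}\le2\varepsilon\big\}\le e^{-(1-O(\eta))W}. \tag{11}$$

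Fix one of the at most $2^{|\mathcal I|}=e^{o(W)}$ possible sets $\mathcal I'$, and fix $\phi^\perp$. Let $S$ be the set of $c$ for which $\phi^\perp+h_c$ belongs to the event in (11) and is regular on $\mathcal I'$. By (5), $S$ has $\ell^\infty$-diameter at most $C$. It is therefore covered by $e^{C\beta|\mathcal I|}=e^{o(W)}$ cubes of side $e^{-2\beta}$.

In each cube that meets $S$, apply Lemma 4.4 at a point of $S$. The part of $S$ in that cube lies in a box with sides $16\varepsilon e^{\beta+2\omega_i}$. The density bound and (6) now give (11).

Intersect the cells of Lemma 4.2 with $O_1$, and discard the pieces of probability less than $e^{-(1+2\eta)W}$. The discarded mass is at most $e^{-\eta W}$. By Lemma 4.6, the union $O$ of the remaining pieces has probability at least $p_0$.

A piece containing some $\phi$ with $\|\Lambda(\phi)-Y\|_{\mathcal Y}\le\varepsilon$ lies entirely in the event (11). There are thus at most $e^{O(\eta)W}$ such pieces, and each has diameter at most $\sqrt\varepsilon$. Hence $\mathcal U\le O(\eta)W$, with $\eta$ arbitrary. ∎

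**Remark 4.8.** The effect is nonlinear. By [16, Theorem 1], the singular values of $D\Lambda(0)$ on $L^2(E)$ are at most $Ce^{-cn^{1/d}}$, so $D\Lambda(0)[K_R]$ has entropy $O(L^{d+1})=o(W)$. The argument used for $s>s_*$ then shows that, with linearized data, $\mathcal U/\mathcal U_0\to1$ for every $s>1$.

### 4.5 Guarantee for completion from random entries

We use three known results.

- **Propagation of smallness** ([20], applied in charts along a chain of balls). Let $F$ on $\mathbb S^{d-1}\times\mathbb S^{d-1}$ extend holomorphically, with a fixed bound, to a fixed complex neighborhood. If $|F|\le t$ on a set of normalized measure at least $1/2$, then $\sup|F|\le Ct^\vartheta$ for a fixed $\vartheta>0$.
- **Uniform convergence** [19]. For a class of sets of Vapnik–Chervonenkis (VC) dimension $v$, the frequencies in $m\ge Cv$ independent samples are all within $1/8$ of the probabilities, except with probability $Ce^{-cm}$.
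- **Sign patterns** [21]. If $G(\cdot,z)$ is a real polynomial of degree at most $D\ge2$ on $\mathbb R^k$ for every $z$, then the sets $\{z:|G(c,z)|>t\}$, $c\in\mathbb R^k$, have VC dimension $O(k\log D)$.

**Theorem 4.9 (Number of measurements).** *Let $d\ge3$ and $s>1$.*

1. *Let $\Omega$ be the unit ball. There are $A,C>0$ with the following property. Draw $N_{\mathcal B}=\lceil CL^{d-1}\rceil$ boundary nodes, and then $m\ge CL^{sd}\log L$ matrix positions, independently and uniformly. With probability tending to $1$, for every $\phi\in K$ and all entry errors bounded by $\varepsilon^A$, every consistent $\phi'\in K$ satisfies $\|\Lambda(\phi')-\Lambda(\phi)\|_{\mathcal Y}\le\varepsilon$.*

2. *Fix any $A>0$. Suppose that a deterministic scheme recovers $\Lambda(\phi)$ within $\varepsilon$, for all $\phi\in K$, from $m$ adaptively chosen real measurements with values in a fixed bounded interval and arbitrary errors of size at most $\varepsilon^A$. Then $m\ge cL^{sd}$ if $s<s_*$, and $m\ge cL^{2d-2}(\log L)^{2-d}$ if $s\ge s_*$.*

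*Proof.* For part 2, let the errors round each measurement to $\varepsilon^A\mathbb Z$. The scheme then has at most $(C\varepsilon^{-A})^m$ outputs, and their $\varepsilon$-balls cover $\Lambda(K)$. Apply Theorem 4.5.

For part 1, let $\pi$ be the orthogonal projection of $L^2(\Omega)^d$ onto $\nabla H_0^1(\Omega)$. Let $\mathcal P_x$ be the Poisson kernel with pole $x$. The weak formulation gives
$$k_\phi(x,y)=\int_ET_\gamma\nabla\mathcal P_x\cdot\nabla\mathcal P_y,\qquad T_\gamma=(\gamma-1)-(\gamma-1)\pi(\pi\gamma\pi)^{-1}\pi(\gamma-1).$$
The operators $T_\gamma$ are uniformly bounded on $L^2(E)^d$, so the functions $F=k_\phi-k_{\phi'}$ are uniformly analytic. Set $A=2/\vartheta$ and $t=\varepsilon^A$. We approximate $F$ uniformly within $t$ in two ways.

First, truncating the Poisson kernel gives $\tilde F$, a spherical polynomial of degree $O(L)$ in each variable.

Second, truncate the Fourier series of $\phi$ and $\phi'$ on a cube containing $\Omega$ to $O(L^{sd})$ terms, and restrict them to $E$. Then keep $O(L)$ terms of the exponential series and of the geometrically convergent series
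$$(\pi\gamma\pi)^{-1}=\gamma_+^{-1}\sum_{k\ge0}\big(\pi(1-\gamma/\gamma_+)\pi\big)^k,\qquad\gamma_+=2e^R .$$
This gives $G(c;x,y)$, a polynomial of degree $O(L^2)$ in the $O(L^{sd})$ real Fourier coefficients $c$.

Suppose that $\|\Lambda(\phi)-\Lambda(\phi')\|_{\mathcal Y}>\varepsilon$. Then $\sup|F|\ge c\varepsilon$, so $|F|>8t$ on a set of measure at least $1/2$. On that set $|\tilde F|>7t$.

The sets $\{|p|>7t\}$, for spherical polynomials $p$ of degree $O(L)$, have VC dimension $O(L^{d-1})$. Apply uniform convergence to the nodes, first in $x$ and then in $y$. It shows that $|\tilde F|>7t$, and hence $|G|>5t$, at a quarter or more of the matrix positions.

The sets $\{|G|>5t\}$ have VC dimension $O(L^{sd}\log L)$. By uniform convergence again, some sampled position has $|G|>5t$, and so $|F|>4t$. A consistent $\phi'$ has $|F|\le2t$ there. Both uniform convergence events are defined independently of $\phi$ and $\phi'$, which proves the claim. ∎

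For $s<s_*$, the sampling rate $m/N_{\mathcal B}^2$ can thus be taken of order $L^{-d(s_*-s)}\log L$.

## 5 Conclusion and Discussion

In dimension $d\ge3$, the Gevrey index $s_*=2-2/d$ separates two regimes. Below it, the DtN data retain the explicit fraction $2^{-sd}$ of the entropy of the class, and on the ball they can be completed from a vanishing fraction of their entries. Above it, the data retain a vanishing fraction of that entropy, and completion saves at most a power of $\log L$. The intrinsic dimension used in [7, 11] is an entropy at scale $T^{-c}$ divided by $\log T$, where $T$ is the number of diffusion steps. For $\Lambda(K)$ with $s<s_*$, it has order $(\log T)^{sd}$.

The results are asymptotic, and we make no claim about practical noise levels, computational cost or score learning. They do not cover the planar, discontinuous conductivities of [7].

Three questions remain. First, Theorem 4.7 gives a short list of candidates, which is weaker than Hölder stability. We do not know whether a single candidate suffices at a typical conductivity when $s<s_*$. Second, the limits of the two ratios at $s=s_*$ are not determined. Third, we have not removed the factors of $\log L$ in Theorems 4.5 and 4.9.

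## References

[1] K. Abraham and R. Nickl. On statistical Calderón problems. *Math. Stat. Learn.* 2, 2019.

[2] G. S. Alberti, N. Aroua, A. Felisi and M. Santacesaria. Improved sample complexity for the Calderón problem with finite measurements. arXiv:2612.22476.

[3] G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.

[4] G. Alessandrini. Stable determination of conductivity by boundary measurements. *Appl. Anal.* 27, 1988.

[5] T. Bui-Thanh, Q. Li and L. Zepeda-Núñez. Bridging and improving theoretical and computational electrical impedance tomography via data completion. *SIAM J. Sci. Comput.* 44, 2022.

[6] A. P. Calderón. On an inverse boundary value problem. *Seminar on Numerical Analysis and its Applications to Continuum Physics*, Rio de Janeiro, 1980.

[7] K. Chen, H. Yang and C. Yi. Data completion for electrical impedance tomography by conditional diffusion models. arXiv:2602.07813.

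[8] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280, 2001.

[9] H. Koch, A. Rüland and M. Salo. On instability mechanisms for inverse problems. arXiv:2012.01855.

[10] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[11] J. Liang, Z. Huang and Y. Chen. Low-dimensional adaptation of diffusion models: convergence in total variation. 2025.

[12] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17, 2001.

[13] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

[14] L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

[15] A. Rüland and M. Salo. Quantitative Runge approximation and inverse problems. *Int. Math. Res. Not.*, 2019.

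[16] L. Sarieddine and R. Jimenez. Singular value counts and metric entropy in Calderón's inverse conductivity problem. arXiv:2611.37652.

[17] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.

[18] F. Simonetti. Multiple scattering: the key to unravel the subwavelength world from the far-field pattern of a scattered wave. *Phys. Rev. E* 73, 2006.

[19] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

[20] S. Vessella. A continuous dependence result in the analytic continuation problem. *Forum Math.* 11, 1999.

[21] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

## Appendix A. Auxiliary lemmas

The first lemma is a form of the maximal volume principle [8], the second is classical potential theory, and the third follows the duality argument of [15].

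**Lemma A.1 (Well-conditioned submatrices).** *Let $\mathbf A$ be an invertible $N\times N$ matrix with entries bounded by $H\ge1$, and let $\beta>0$. Then $\mathbf A$ has an invertible square submatrix of size at least*
$$N-\beta^{-1}\log\frac{(NH)^N}{|\det\mathbf A|}$$
*whose inverse has entries bounded by $e^\beta$.*

*Proof.* Maximize $e^{\beta k}|\det\mathbf A'|$ over all $k\times k$ submatrices $\mathbf A'$ and all $k\ge0$. Comparison with $\mathbf A$, together with $|\det\mathbf A'|\le(NH)^N$, gives the size. Comparison with the cofactors of $\mathbf A'$ bounds the inverse. ∎

**Lemma A.2 (Logarithmic averages).** *Let $B\subset\mathbb C$ be an open disc or rectangle containing $[0,1]$ and $z_0$. If $F$ is holomorphic on $B$, $|F|\le1$ and $|F(z_0)|\ge e^{-T}$, then*
$$\frac1\delta\int_{1-\delta}^1\log\frac1{|F(z)|}\,dz\le C_{B,z_0}\,T\log\frac2\delta\qquad(0<\delta\le1).$$

*Proof.* The function $\log(1/|F|)$ is a nonnegative harmonic function plus the sum of the Green functions $g(\cdot,z_k)$ over the zeros of $F$. It suffices to bound the average of each term by $C\log(2/\delta)$ times its value at $z_0$.

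Fix a compact convex neighborhood in $B$ of $[0,1]\cup\{z_0\}$. Harnack's inequality handles the harmonic term and the zeros outside this neighborhood. For a zero inside it, $g(z_0,z_k)\ge c$ and $g(z,z_k)\le\log(C/|z-z_k|)$. ∎

**Lemma A.3 (Runge approximation on disjoint cubes).** *Let $Q'=\bigcup_jQ_j'$, let $O$ be a bounded open neighborhood of $Q'$, and let $B\supset\overline\Omega$ be an open ball. There is $\mu>0$ with the following property. If $U_0$ is harmonic in $O$, $|U_0|\le1$ and $0<\delta<1$, then some $U$ harmonic in $B$ satisfies $|U-U_0|\le\delta$ on $Q'$ and $|U|\le C\delta^{-\mu}$ on $B$.*

*Proof.* Let $\nu$ be a complex measure on $Q'$, and let $\Phi$ be its Newton potential, so that $\Delta\Phi=\nu$. Take $\chi\in C_c^\infty(O)$ equal to $1$ near $Q'$. Then
$$\Big|\int U_0\,d\nu\Big|=\Big|\int\Phi\,\Delta(\chi U_0)\Big|\le C\sup_{\operatorname{supp}\nabla\chi}|\Phi| .$$
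Fix a ball $B'$ at positive distance from $B$. The complement of $Q'$ is connected. The three-balls inequality along a chain therefore bounds the right side, for some $\vartheta\in(0,1)$, by
$$C\|\nu\|^{1-\vartheta}\big(\sup_{B'}|\Phi|\big)^\vartheta\le\frac\delta2\|\nu\|+C\delta^{-\mu}\sup_{B'}|\Phi|,\qquad\mu=\frac{1-\vartheta}{\vartheta}.$$
Each value of $\Phi$ on $B'$ is the integral against $\nu$ of a function that is harmonic and bounded by $C$ in $B$. The Hahn–Banach theorem in $C(Q')$ gives the claim. ∎

## Appendix B. Proof of Theorem 4.3

A dilation changes only $a$ and constants, so we assume $\ell=2\pi$. Set
$$\eta'=\frac\eta{10d},\qquad b'=\lfloor\eta'b\rfloor,\qquad\Sigma=\{1,\dots,b-b'\}^d,\qquad n=\Big\lceil\frac{C_d\,b}{\log\lambda}\Big\rceil .$$
Note that $b=o(\lambda)$, $n=o(b')$ and $\lambda^{Cn}\le e^{Cb}$. By (7), $(\lambda/b)^d\le(b/\log\lambda)^{d-2}$. We can therefore choose $C_d$ so that
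$$\mathcal A=\{\alpha\in\mathbb N_0^{d-2}:1\le|\alpha|\le n\}$$
has at least $(3\lambda/b)^d$ elements.

### B.1 The first-order response

Fix $\sigma\in\Sigma$. With $\mathbf e_k$ the standard basis, the integer vectors $v_k=\sigma_1\mathbf e_{k+2}-\sigma_{k+2}\mathbf e_1$, $0\le k\le d-2$, form a basis of $\sigma^\perp$. For $t\in\mathbb C^{d-2}$ with $|t|_\infty\le t_0:=1/(20db)$, put
$$v=v_0+\sum_{k\ge1}t_kv_k,\qquad\nu=\frac v{\sqrt{v\cdot v}},\qquad\zeta_\pm=\frac{\sigma\pm i|\sigma|\nu}2 .$$
Since $|v-v_0|\le|v_0|/10$, the vector $\nu$ is holomorphic in $t$ and $|\zeta_\pm|\le Cb$. The functions $U_0=e^{i\zeta_+\cdot x}$ and $V_0=e^{i\zeta_-\cdot x}$ are harmonic, and their product is $e^{i\sigma\cdot x}$.

Let $p=e^{i\xi\cdot x}$, where $\xi\in\mathbb Z^d$ and $\eta'\lambda\le|\xi|\le\lambda$. Put $\tau=\xi+\sigma$. Then
$$(\xi+\zeta_\pm)^2=\xi\cdot\tau\pm i|\sigma|\,\xi\cdot\nu$$
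has modulus at least $|\xi|^2/2$. The equation $\Delta\dot U_0=-\nabla p\cdot\nabla U_0$ has the solution
$$\dot U_0=\frac12\Big(\frac{|\xi|^2}{(\xi+\zeta_+)^2}-1\Big)pU_0 .$$
Define $\dot V_0$ in the same way with $\zeta_-$. These equations give
$$\begin{aligned}p\nabla U_0\cdot\nabla V_0+\nabla\dot U_0\cdot\nabla V_0+\nabla U_0\cdot\nabla\dot V_0&=\tfrac12\Delta(\dot U_0V_0+U_0\dot V_0)+\tfrac12\nabla\cdot(p\nabla e^{i\sigma\cdot x})\\&=q(\xi,t)\,e^{i\tau\cdot x},\end{aligned} \tag{12}$$
where
$$q=\frac{\xi\cdot\tau}2\big(1-|\xi|^2|\tau|^2\,r\big),\qquad r=\frac1{(\xi\cdot\tau)^2+|\sigma|^2(\xi\cdot\nu)^2}. \tag{13}$$

### B.2 Independence of the Taylor coefficients

Write $r=(v\cdot v)/Z$, where
$$Z=(\xi\cdot\tau)^2\,v\cdot v+|\sigma|^2(\xi\cdot v)^2 .$$
This is an integer polynomial in $(\xi,t)$, of degree four in $\xi$. Let $Z_0=Z|_{t=0}$. For $\alpha\in\mathcal A$, the coefficient of $t^\alpha$ in $r$ is $P_\alpha(\xi)/Z_0^{n+1}$, where $P_\alpha$ is the coefficient of $t^\alpha$ in
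$$(v\cdot v)\sum_{k=0}^n(Z_0-Z)^kZ_0^{\,n-k}.$$
Thus $P_\alpha\in\mathbb Z[\xi]$ has degree at most $4n$. For the frequencies $\xi$ above, $|P_\alpha(\xi)|\le e^{Cb}$ and $1\le Z_0^{n+1}\le e^{Cb}$.

**Lemma B.1.** *The polynomials $P_\alpha$, $\alpha\in\mathcal A$, are linearly independent.*

*Proof.* A linear relation gives a functional $\mathcal T=\sum c_\alpha\partial_t^\alpha|_{t=0}$ that annihilates $r(\xi,\cdot)$ for all real $\xi$ with $Z_0\ne0$. Take $\xi=\rho y$, with $y\perp\sigma$ a unit vector and $\rho$ large. Then
$$r=\sum_{k\ge0}(-|\sigma|^2)^k\rho^{-4-2k}(y\cdot\nu)^{2k},$$
so $\mathcal T$ annihilates every $(y\cdot\nu)^{2k}$. By polarization it annihilates every even polynomial in $\nu$.

Let $(v_k^*)$ be the basis of $\sigma^\perp$ dual to $(v_k)$. The quadratic expressions
$$(v_0^*\cdot\nu)(v_k^*\cdot\nu)=\frac{t_k}{v\cdot v},\qquad1\le k\le d-2,$$
are local coordinates at $t=0$. Since $\mathcal T$ annihilates all polynomials in these coordinates, $\mathcal T=0$. ∎

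### B.3 Choice of the background frequencies

Consider the boxes $z_l+\{1,\dots,b\}^d$, with $z_l\in b\mathbb Z^d$, that lie in $\{\eta'\lambda\le|\xi|\le\lambda\}$. There are at most $(3\lambda/b)^d\le|\mathcal A|$ of them. Choose $\xi_l$ independently and uniformly in $z_l+\{1,\dots,b'\}^d$. The set $\xi_l+\Sigma$ lies in the $l$-th box, so these sets are disjoint.

Call $(l,\sigma)$ *good* if the vector $(P_\alpha(\xi_l))_{\alpha\in\mathcal A}$, formed with this $\sigma$, is outside the span of the vectors with smaller $l$. Given the earlier choices, some nonzero linear functional annihilates that span. By Lemma B.1 it defines a nonzero polynomial of degree at most $4n$. By the Schwartz–Zippel lemma [17], this polynomial vanishes at $\xi_l$ with probability at most $4n/b'=o(1)$. Fix a choice of the $\xi_l$ for which a fraction $1-o(1)$ of the pairs is good.

For each $\sigma$, the good columns of the integer matrix $(P_\alpha(\xi_l))_{\alpha,l}$ are independent. Some maximal minor of these columns is therefore at least $1$ in modulus. By Lemma A.1 we may discard a fraction at most $\eta'$ of them so that the rest contain a square submatrix, using all remaining columns, whose inverse is bounded by $e^{Cb}$.

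Let $T$ be the set of the retained frequencies $\xi_l+\sigma$. The losses from the inner ball, the margins of the boxes and the discarded columns give
$$N:=J|T|\ge\big(1-(d+2)\eta'-o(1)\big)|\mathcal I|\ge(1-\eta)|\mathcal I| .$$

For $c=(c_{j\tau})$ supported on $\tau\in T$, define
$$S_{j\sigma}(t)=\sum_lc_{j,\xi_l+\sigma}\;e^{\omega(\xi_l+\sigma)-\omega(\xi_l)}\,q(\xi_l,t).$$
By (13), its Taylor coefficients of order $\alpha\in\mathcal A$ are obtained by applying the matrix $(P_\alpha(\xi_l))$ to a diagonal rescaling of $(c_{j,\xi_l+\sigma})_l$. The scaling factors are at least $e^{-Cb}$ in modulus, because $\xi_l\cdot(\xi_l+\sigma)\ge1$ and $\omega(\sigma)\le Cb$. Cauchy's inequality, with $t_0^n\ge e^{-Cb}$, yields
$$\max_{j,\sigma}\ \sup_{|t|_\infty\le t_0}|S_{j\sigma}(t)|\ge e^{-C_1b}|c|_\infty . \tag{14}$$

### B.4 Passage to the domain

Define the complex functions
$$p=\sum_le^{-\omega(\xi_l)}e^{i\xi_l\cdot x},\qquad P=p\sum_j\chi_j .$$
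Then $\|P\|_{\mathcal H}\le\lambda^C$. Fix $(j,\sigma,t)$. Near $Q_j'$, define $U_0,V_0,\dot U_0,\dot V_0$ as in Section B.1, extended linearly in $p$. Near the other cubes, set them equal to zero.

Let $0<\delta<1$. Lemma A.3 gives harmonic functions $U,V$ within $\delta$ of $U_0,V_0$ on $Q'$, whose $H^1(\Omega)$-norms are at most $H:=e^{Cb}\delta^{-\mu}$. Let $f,g$ be their traces. Let $u_\kappa,v_\kappa$ be the solutions for the conductivity $e^{\kappa P}$ with these traces, and put
$$F_\kappa=e^{\kappa P}\nabla u_\kappa\cdot\nabla v_\kappa .$$
For any $j'$ and any $\tau\in T$, we estimate the coefficient
$$[F]:=e^{\omega(\tau)}\int\theta_{j'}e^{-i\tau\cdot x}F .$$
By Lemma 4.1, $[F_\kappa]$ is holomorphic in $\kappa$ and bounded by $CH^2$ for $|\kappa|\le\lambda^{-C}$. With a dot denoting $\partial_\kappa$ at $0$, it follows that
$$[F_\kappa]=[F_0]+\kappa[\dot F]+O(\kappa^2\lambda^CH^2),$$
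where
$$\dot F=P\nabla U\cdot\nabla V+\nabla\dot u\cdot\nabla V+\nabla U\cdot\nabla\dot v,\qquad\Delta\dot u=-\nabla P\cdot\nabla U .$$

Let $\rho$ be the Newton potential of $-\nabla P\cdot\nabla(U-U_0)$. By (3) and (4), this compactly supported source has $\omega$-norm at most $\lambda^C\delta$, and its Fourier transform obeys the same pointwise bound. Since $|\xi|^{-1}$ is locally integrable, $\|\nabla\rho\|_\omega\le\lambda^C\delta$. In the interior of $\{\chi_{j'}=1\}$ we have
$$\dot u=\dot U_0+\rho+u_*,$$
where $u_*$ is harmonic and $\|\nabla u_*\|_{L^2}\le\lambda^CH$. Decompose $\dot v$ in the same way. Near $\operatorname{supp}\theta_{j'}$, the function $\dot F$ is then a sum of three parts.

1. **The model term.** This is the left side of (12). Its coefficient is $e^{\omega(\tau)-\omega(\xi_l)}q(\xi_l,t)$ if $j'=j$ and $\tau=\xi_l+\sigma$, and zero otherwise.

2. **The approximation errors.** These are
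$$P(\nabla U\cdot\nabla V-\nabla U_0\cdot\nabla V_0)+\nabla\dot U_0\cdot\nabla(V-V_0)+\nabla\rho\cdot\nabla V$$
and the counterparts of the last two terms for $\dot v$. On $Q'$, the functions $U$ and $V$ are bounded by $e^{Cb}$, independently of $\delta$. Localize each factor with $\chi_{j'}$ and use (3) and (4). The coefficient is $O(e^{Cb}\delta)$.

3. **The analytic terms.** These are $\nabla u_*\cdot\nabla V+\nabla U\cdot\nabla v_*$. By (4) and $s'<s$, their coefficient is $O(\lambda^CH^2e^{-c\lambda^{1/s'}})$. The same bound holds for $[F_0]$.

Let $h=\sum_{j',\,\tau\in T}c_{j'\tau}\,e^{\omega(\tau)}\theta_{j'}e^{-i\tau\cdot x}$. Summing these estimates and using (1),
$$\big|\langle D\Lambda(\kappa P)[h]f,g\rangle-\kappa S_{j\sigma}(t)\big|\le\lambda^C\big(\kappa e^{Cb}\delta+\kappa^2H^2+H^2e^{-c\lambda^{1/s'}}\big)|c|_\infty .$$
Choose $\delta=e^{-C_2b}$ and then $\kappa=e^{-C_3b}$, with $C_2$ and $C_3$ large. Since $s'<s_*$, we have $b=o(\lambda^{1/s'})$. The right side is therefore at most $\frac12\kappa e^{-C_1b}|c|_\infty$. By (14),
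$$\|D\Lambda(\kappa P)[h]\|_{\mathcal Y}\ge e^{-Cb}|c|_\infty .$$

The change of basis from $\theta_je^{-i\tau\cdot x}$ to the real functions $e_i$ is unitary and mixes only $\tau$ with $-\tau$. Hence there is an $N$-dimensional subspace $X\subset\mathbb C^{\mathcal I}$ with
$$\|M_{\kappa P}\,c\|_{\mathcal Y}\ge e^{-Cb}|c|_\infty\qquad(c\in X). \tag{15}$$

### B.5 A real background

Choose vectors $c^l\in X$ and unit functionals $y_l\in\mathcal Y^*$ inductively, for $l=1,\dots,N$. Require $|c^l|_\infty=1$ and $y_k(M_{\kappa P}c^l)=0$ for $k<l$, and let $y_l$ norm $M_{\kappa P}c^l$. The matrix $(y_k(M_{\kappa P}c^l))$ is triangular. By (15), its determinant is at least $e^{-CNb}$ in modulus.

Expanding each $c^l$ in coordinates produces at most $|\mathcal I|^N$ minors. One of them gives indices $i_1,\dots,i_N$ with $|\det\mathbf M(\kappa P)|\ge e^{-CNb}$.

Finally, put $\psi_z=\kappa(\operatorname{Re}P+z\operatorname{Im}P)$ for $|z|<2$. With $C_3$ chosen large enough, $\|\psi_z\|_{\mathcal H}\le e^{-b}$. By Lemma 4.1, $\det\mathbf M(\psi_z)$ is holomorphic in $z$ and bounded by $(CN)^N$. At $z=i$ its modulus is at least $e^{-CNb}$. Lemma A.2 gives $z\in[0,1]$ with $|\det\mathbf M(\psi_z)|\ge e^{-CNb}$, after enlarging $C$. The real function $\phi_1=\psi_z$ has the required properties. ∎
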